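# Minimax Estimation of the Code-Level Precision Matrix in the Latent Graphical Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge graphs derived from electronic health records (EHR) aim to describe the conditional dependence among clinical codes. In the latent graphical block model (LGBM) of Lu, Jin and Cai (2023), $d$ codes with $p$-dimensional embeddings form clusters of synonyms, and an $s$-sparse graph links the clusters. The code-level precision matrix $\Omega$ is stated there to be estimable at rate $s\sqrt{\log d/p}$ in the matrix $\ell_1$ norm. We determine the minimax rate for $\Omega$, up to constants, in every $\ell_q$ operator norm, for $s$ above a constant and polynomially smaller than $\sqrt p$. The rate has a phase transition at an explicit value of the minimum cluster size $m$. Above it, the $\ell_1$ rate is $(1+s/m)\sqrt{\log d/p}$, which improves the stated rate by a factor of order $\min(s,m)$. Below it, the rate is $d^{\xi}\log d\cdot s\sqrt{\log d/p}$ for an explicit $\xi\in(0,1/2)$, so no estimator attains the stated rate from a corpus of any length. The exponent comes from a sharp $\ell_q$ inequality for symmetric matrices. A single polynomial-time estimator based on co-occurrence counts attains all of these rates.

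## 1 Introduction

EHR systems record care through thousands of codes, many of which are near-synonyms. A useful knowledge graph should group such codes and separate direct dependence from marginal association. Lu et al. (2023) introduced the LGBM for this purpose. It combines the text model of Arora et al. (2016) with the variable clustering model of Bunea et al. (2020).

The model has two precision matrices. A sparse matrix $O$ describes the dependence among clusters, and a matrix $\Omega$ describes the dependence among the codes themselves. Up to scaling, each column of $\Omega$ holds the coefficients for regressing one code's embedding on all the others. The final theorem of Lu et al. states the $\ell_1$ rate $s\sqrt{\log d/p}$ for $\Omega$, but the accompanying proof treats only $O$.

Existing theory does not settle the rate for $\Omega$. For sparse precision matrices, Cai et al. (2016) showed that the minimax rate is the same in all $\ell_q$ operator norms. However, $\Omega$ is typically dense. Eisenach et al. (2020) developed inference for $O$ and for the precision matrix of the cluster averages, with guarantees that depend on the sparsity of the matrix being estimated. Xu et al. (2023) sharpened the analysis of the pointwise mutual information (PMI) matrix, but they study inner products of embeddings. In operator theory, Tessera (2011) showed that a sparse infinite matrix can be invertible on $\ell_2$ and not on $\ell_1$. His example, which lives on a tree, is the qualitative source of the obstruction that we quantify.

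We obtain matching upper and lower bounds for $\Omega$. Large clusters make $\Omega$ easier to estimate than $O$. Small clusters make it harder by a power of $d$, and we identify both the threshold and the power. The main tool is a sharp inequality of Stroock–Varopoulos type that uses the $\ell_1$ norm of a matrix together with both ends of its spectrum.

Section 2 recalls the model and Section 3 describes the estimator. Section 4 states the inequality and the rates. Section 5 gives numerical values of the exponent and an explicit counterexample to the previously stated rate. All proofs are in the Appendix.

## 2 Latent Graphical Block Model

We write $\|\cdot\|_q$ for the vector $\ell_q$ norm and for its induced operator norm, and $q'$ for the conjugate exponent. The entrywise maximum norm is $\|\cdot\|_{\max}$. We set
$$\delta=\sqrt{\log d/p},\qquad \vartheta(q)=|2/q-1|,\qquad f^{\langle a\rangle}=(\operatorname{sgn}(f_i)|f_i|^a)_i .$$

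### 2.1 The Two Layers of the Model

Let $G=\{G_1,\dots,G_K\}$ be a partition of $[d]$ with membership matrix $A\in\{0,1\}^{d\times K}$. The embedding matrix is $V=AZ+E\in\mathbb R^{d\times p}$. The columns of $Z$ are $N(0,Q)$, the columns of $E$ are $N(0,\Gamma)$ with $\Gamma$ diagonal, and all columns are independent. Put
$$O=Q^{-1},\qquad \Sigma=AQA^\top+\Gamma,\qquad \Omega=\Sigma^{-1}.$$

Independently of $V$, the discourse process starts from a unit vector $\mathbf z_1$ and follows
$$\mathbf z_{t+1}=\sqrt\alpha\,\mathbf z_t+\sqrt{1-\alpha}\,\mathbf r_{t+1},\qquad \mathbf c_t=\mathbf z_t/\|\mathbf z_t\|_2,$$
where $\alpha=1-\log d/p^2$ and the $\mathbf r_t$ are i.i.d. $N(0,I/p)$. Given $V$ and this process, the observed codes $w_1,\dots,w_T$ are independent, with $\mathbb P(w_t=w)\propto e^{\langle V_w,\mathbf c_t\rangle}$. Here $V_w$ is row $w$ of $V$.

### 2.2 The Code-Level Precision Matrix

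Let $D=A^\top\Gamma^{-1}A$, which is diagonal, and put $R=(O+D)^{-1}$ and $H=\Gamma^{-1}AD^{-1}$. The Woodbury formula and the identity $DRD=D-O+ORO$ give
$$\Omega=\Gamma^{-1}-\Gamma^{-1}ARA^\top\Gamma^{-1}=(\Gamma^{-1}-HDH^\top)+H(O-ORO)H^\top. \tag{1}$$
The cluster sizes therefore act as a diagonal shift of $O$. The difficulty of estimating $\Omega$ depends on whether this shift keeps $R$ bounded on $\ell_q$.

## 3 Estimation of the Code-Level Precision Matrix

The estimator follows the three steps of Lu et al., with an added projection. It uses the constants $\rho,M,\underline c,c_0$ and the convex set $\mathcal C$ of Section 4, and the constant $C_0$ of Lemma B.1. It does not use $s$, $m$ or $q$.

**Step I.** Let $\widehat P(w,w')$ be the relative frequency of $(w_t,w_{t+1})=(w,w')$ over $T/2\le t<T$, and let $\widehat P(w)=\sum_{w'}\widehat P(w,w')$. Form the empirical PMI matrix
$$S_{ww'}=\log\frac{\widehat P(w,w')}{\widehat P(w)\widehat P(w')}.$$

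**Step II.** Place $i$ and $j$ in the same cluster when $\max_{h\ne i,j}|S_{ih}-S_{jh}|\le1/(2\rho)$. This gives $\widehat G$ and $\widehat A$. Let $\widehat Q_{kl}$ be the average of $S_{ij}$ over distinct $i\in\widehat G_k$ and $j\in\widehat G_l$. For $i\in\widehat G_k$, let $\widehat\Gamma_{ii}$ be $S_{ii}-\widehat Q_{kk}$ clipped to $[\underline c,c_0]$.

**Step III.** Compute the CLIME columns (Cai et al., 2011)
$$\widetilde O_k\in\arg\min\{\|\beta\|_1:\|\widehat Q\beta-e_k\|_\infty\le MC_0\delta\},$$
and set
$$\widehat O\in\arg\min_{X\in\mathcal C}\|X-\widetilde O\|_1,\qquad \widehat\Omega=(\widehat A\widehat O^{-1}\widehat A^\top+\widehat\Gamma)^{-1}.$$
If any step is undefined, set $\widehat\Omega=I$.

## 4 Theoretical Properties

Fix constants $\rho>1$, $M>1/\rho$, $0<\underline c<c_0$ and $\gamma\in(0,1/2)$. Limits are taken as $d\to\infty$. Unspecified constants may depend on these quantities, on the implied constants in Assumption 4.3, and on $q$.

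**Assumption 4.1.** Each row of $O$ has at most $s$ nonzero entries, and $O$ belongs to
$$\mathcal C=\{X=X^\top:\ \rho^{-1}I\preceq X\preceq\rho I,\ \|X\|_1\le M\}.$$

**Assumption 4.2.** We have $\underline c\le\Gamma_{ii}\le c_0$ for all $i$ and $m\le|G_k|\le\bar m$ for all $k$, where $m\ge2$ and $\bar m\ge2m$.

**Assumption 4.3.** We have $p\bar m\log^2d\lesssim d^{1-\gamma}$, $\ s\le\sqrt p\,d^{-\gamma}$, and $T\gtrsim p^5d^4\log^4d$.

Let $\mathcal P$ be the set of all $(G,O,\Gamma)$ that satisfy Assumptions 4.1 and 4.2.

**Remark 4.1.** These conditions follow Assumptions 4.1–4.3 of Lu et al., with three changes. We bound $\Gamma$ from below, since $\Omega$ is otherwise unbounded. We exclude singleton clusters, which makes cluster separation automatic (Appendix B.3). We also require $s/\sqrt p$ to be polynomially small.

### 4.1 A Sharp Inequality for the Parameter Space

For $u>0$ and $\theta\in[0,1]$, define
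$$r(u)=\min\Big\{\frac{M-\rho^{-1}}{1+\cosh u},\ \frac{\rho-\rho^{-1}}2\Big\},\qquad \Phi(\theta)=\sup_{u>0}\,r(u)(\cosh\theta u-1).$$
The function $\Phi$ is convex and continuous. It increases strictly from $\Phi(0)=0$ to $\Phi(1)=M-\rho^{-1}$.

**Proposition 4.1.** *For all $O\in\mathcal C$, $q\in(1,\infty)$ and $f\in\mathbb R^K$,*
$$\langle Of,f^{\langle q-1\rangle}\rangle\ge\big(\rho^{-1}-\Phi(\vartheta(q))\big)\|f\|_q^q. \tag{2}$$
*No larger constant is valid for all $K$.*

**Remark 4.2.** The proof starts from the substitution $g=f^{\langle q/2\rangle}$ of the Stroock–Varopoulos inequality (Varopoulos, 1985). Sharp sector bounds for symmetric contraction semigroups are closely related (Haase et al., 2016). The additional step here is to test $O$ against the oscillating vectors $(g_j|g_j|^{\mathrm i\tau})_j$ and to combine the results through a Fourier series. The near-extremizers behave like spherical functions on a tree with branching number $e^{2u}$.

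### 4.2 Minimax Rates for the Precision Matrix

The critical cluster size is
$$m_*=c_0(M-2/\rho).$$
For $m<m_*$, let $\theta_m\in(0,1)$ be the solution of
$$\Phi(\theta_m)=\rho^{-1}+m/c_0 .$$
For $m>m_*$, set $\theta_m=\infty$. Define
$$\psi_q=\kappa_q\Big(1+\frac sm\Big)\sqrt{\frac{\log d}p},\qquad
\kappa_q=\begin{cases}1,&\vartheta(q)<\theta_m,\\ \log^2d,&\vartheta(q)=\theta_m,\\ d^{(\vartheta(q)-\theta_m)/2}\log d,&\vartheta(q)>\theta_m.\end{cases}$$

**Theorem 4.2.** *Suppose that Assumption 4.3 holds and $m\ne m_*$. For each $q\in[1,\infty]$ there is a constant $C$ such that*
$$\sup_{\mathcal P}\mathbb P\big(\|\widehat\Omega-\Omega\|_q>C\psi_q\big)\to0 .$$

**Theorem 4.3.** *Suppose in addition that $s\ge s_0$, a constant depending only on $(M,\rho,c_0)$. For each $q\in[1,\infty]$ there is $c>0$ such that, for all large $d$,*
$$\inf_{\widetilde\Omega}\sup_{\mathcal P}\mathbb P\big(\|\widetilde\Omega-\Omega\|_q\ge c\psi_q\big)\ge\tfrac14 .$$
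*This holds for every $T$, even if $\widetilde\Omega$ is also given $V$ and $G$.*

The minimax rate is therefore $\psi_q$. In the matrix $\ell_1$ norm it is of order
$$\Big(1+\frac sm\Big)\sqrt{\frac{\log d}p}\quad\text{if }m>m_*,\qquad\qquad d^{(1-\theta_m)/2}\,\frac{s\log^{3/2}d}{\sqrt p}\quad\text{if }m<m_* .$$
The spectral norm always falls in the first case of $\kappa_q$. For small clusters, the $\ell_1$ and spectral rates thus differ by a power of $d$, in contrast with the sparse setting of Cai et al. (2016). We do not determine the exact rate when $m=m_*$ or $s<s_0$.

**Remark 4.3.** In describing their model, Lu et al. also give $\Omega$ a constant diagonal and call it sparse. Their numbered assumptions impose neither property. Proposition 5.1 shows that a constant diagonal does not restore their rate. Sparsity of $\Omega$ would be a severe extra restriction. For example, by (1), $\Omega$ has no zero entry when $O$ has a connected graph and nonpositive off-diagonal entries.

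## 5 Numerical Values and an Explicit Example

When $M\le\rho$, the equation for $\theta_m$ reduces to
$$\max_{t>0}\frac{\sinh^2(\theta_mt)}{\cosh^2t}=\frac{m/c_0+\rho^{-1}}{M-\rho^{-1}}.$$
For $M=\rho=10$ and $c_0=1$ we have $m_*=9.8$. The $\ell_1$ exponent $(1-\theta_m)/2$ is about $0.19$, $0.14$ and $0.07$ for $m=2$, $3$ and $5$.

The next example needs no large $s_0$. It also meets both forms of the separation condition in Lu et al.

**Proposition 5.1.** *For infinitely many $d$ and every $p$, there are two LGBMs with the following properties.*

1. *All clusters have size $2$, $\Gamma=I$, and Assumption 4.1 holds with $s=10$ and $M=\rho=144$.*
2. *$\Omega$ has a constant diagonal.*
3. *The separation $\max_{h\ne i,j}|\Sigma_{ih}-\Sigma_{jh}|$ between codes in different clusters, and the separation $\max_{h\ne k,l}|Q_{kh}-Q_{lh}|$ for $k\ne l$, exceed an absolute positive constant.*
4. *For every $T$, every estimator satisfies $\|\widetilde\Omega-\Omega\|_1\ge c\,d^{1/3}/\sqrt p$ with probability at least $1/4$ under one of the two models.*

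The choice $p=\lfloor\sqrt d\rfloor$ satisfies the scaling conditions of Lu et al. Their stated bound then tends to zero, whereas the error of every estimator is at least of order $d^{1/12}$.

## References

Arora, S., Li, Y., Liang, Y., Ma, T. and Risteski, A. (2016). A latent variable model approach to PMI-based word embeddings. *Trans. Assoc. Comput. Linguist.* **4**.

Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. *Ann. Statist.* **48**.

Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* **106**.

Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* **44**.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40**.

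Eisenach, C., Bunea, F., Ning, Y. and Dinicu, C. (2020). High-dimensional inference for cluster-based graphical models. *J. Mach. Learn. Res.* **21**.

Haase, M., Kunstmann, P. C. and Vogt, H. (2016). On the numerical range of generators of symmetric $L_\infty$-contractive semigroups. arXiv:1603.08862.

Lu, J., Jin, Y. and Cai, T. (2023). Knowledge graph embedding with electronic health records data via latent graphical block model. arXiv:2305.19997.

Tessera, R. (2011). The inclusion of the Schur algebra in $B(\ell^2)$ is not inverse-closed. *Monatsh. Math.* **164**. arXiv:0910.3285.

Varopoulos, N. T. (1985). Hardy–Littlewood theory for semigroups. *J. Funct. Anal.* **63**.

Xu, Z., Gan, Z., Zhou, D., Shen, S., Lu, J. and Cai, T. (2023). Inference of dependency knowledge graph for electronic health records. arXiv:2312.15611.

# Appendix

## A Proof of the Sharp Inequality

We prove (2) here. Its sharpness is shown in Appendix C.1.

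Let $\theta=\vartheta(q)$. The case $\theta=0$ is immediate, so assume $0<\theta<1$. By continuity and scaling, assume that $f$ has no zero entry and that $\|f\|_q=1$. Put $g=f^{\langle q/2\rangle}$, $t_{ij}=\log|g_i/g_j|$ and
$$\mathcal L(\varphi)=\sum_{i,j}O_{ij}g_ig_j\varphi(t_{ij}).$$
Since $O$ is symmetric, the left side of (2) equals $\mathcal L(\cosh\theta\,\cdot)$. For every real $\tau$ and every function $\varphi$,
$$\rho^{-1}\le\mathcal L(\cos\tau\,\cdot)\le\rho,\qquad|\mathcal L(\varphi)|\le M\sup_t\frac{|\varphi(t)|}{\cosh t}. \tag{3}$$
The first bound evaluates the quadratic form of $O$ at the unit vector $(g_j|g_j|^{\mathrm i\tau})_j$. The second uses $|g_ig_j|\cosh t_{ij}=(g_i^2+g_j^2)/2$.

**Choice of a scale.** Define
$$\beta(u)=\frac{\theta\sinh\theta u}{\sinh u},\qquad\eta(u)=\cosh\theta u-1-\beta(u)(1+\cosh u).$$
The function $\beta$ decreases strictly, because $x\coth x$ increases. Hence $\eta'=-\beta'(1+\cosh u)>0$. Since $\eta(0+)=-2\theta^2$ and $\eta(\infty)=\infty$, the function $\eta$ has a unique zero $u_0$.

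Fix the smallest $u\ge u_0$ for which $(M-\rho^{-1})/(1+\cosh u)\le(\rho-\rho^{-1})/2$. Write $\beta=\beta(u)$ and $\eta=\eta(u)\ge0$. Then $M-\rho^{-1}=r(u)(1+\cosh u)$, and either $\eta=0$ or $r(u)=(\rho-\rho^{-1})/2$. In both cases,
$$\beta(M-\rho^{-1})+\tfrac\eta2(\rho-\rho^{-1})=r(u)(\cosh\theta u-1)\le\Phi(\theta). \tag{4}$$

**A trigonometric approximation.** Let $\varphi(t)=\cosh\theta t-\beta\cosh t$. Since $\varphi'(t)=(\beta(t)-\beta)\sinh t$, the function increases on $[0,u]$ and decreases afterwards. For $t\ge0$,
$$\varphi(u+t)-\varphi(u-t)=2\sinh(\theta u)(\sinh\theta t-\theta\sinh t)\le0 .$$
Hence the $2u$-periodic extension $\bar\varphi$ of $\varphi|_{[-u,u]}$ satisfies $\varphi\le\bar\varphi\le\varphi(u)$ on $\mathbb R$.

With $\tau_k=k\pi/u$, direct integration gives
$$\int_0^u\varphi(t)\cos\tau_kt\,dt=(-1)^k\theta\sinh(\theta u)\Big(\frac1{\theta^2+\tau_k^2}-\frac1{1+\tau_k^2}\Big).$$
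Thus $\bar\varphi(t)=\sum_{k\ge0}(-1)^ka_k\cos\tau_kt$ with summable $a_k>0$. We have $\varphi(0)=1-\beta$ and $\varphi(u)=1+\beta+\eta$. So the even-indexed $a_k$ sum to $1+\eta/2$, and the odd-indexed ones sum to $\beta+\eta/2$. Set
$$h(t)=\bar\varphi(t)+\frac{\beta}{\beta+\eta/2}\sum_{k\text{ odd}}a_k(1+\cos\tau_kt).$$
The positive cosine coefficients of $h$ sum to $1+\beta+\eta/2$, and the negative ones sum to $-\eta/2$.

We claim that $|h(t)-\cosh\theta t|\le\beta\cosh t$. The lower estimate is $h\ge\bar\varphi\ge\varphi$. For the upper estimate, note that $h\le\bar\varphi+2\beta$. With $t_1=\min(|t|,u)$, this gives
$$h(t)\le\varphi(t_1)+2\beta\le\cosh\theta t_1+\beta\cosh t_1\le\cosh\theta t+\beta\cosh t .$$
Now (3) and (4) yield
$$\mathcal L(\cosh\theta\,\cdot)\ge\rho^{-1}\big(1+\beta+\tfrac\eta2\big)-\rho\tfrac\eta2-\beta M\ge\rho^{-1}-\Phi(\theta).\qquad\square$$

## B Proof of the Upper Bound

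### B.1 Statistical Rate of the PMI Matrix

The following bound is due to Lu et al. We include a short proof for completeness.

**Lemma B.1.** *There is a constant $C_0$ such that $\|S-\Sigma\|_{\max}\le C_0\delta$ with probability $1-o(1)$, uniformly over $\mathcal P$.*

*Proof.* We have $\Sigma_{ww}\le\rho+c_0$ and $\|\Sigma\|_2\lesssim\bar m$. Let
$$\mathcal Z(\mathbf c)=\sum_we^{\langle V_w,\mathbf c\rangle},\qquad\mu_w=e^{\Sigma_{ww}/2},\qquad\bar{\mathcal Z}=\sum_w\mu_w\asymp d .$$
For a fixed unit vector $\mathbf c$, we have $V\mathbf c\sim N(0,\Sigma)$. Schur's inequality for Hadamard powers, $\|\Sigma^{\circ k}\|_2\le(\max_w\Sigma_{ww})^{k-1}\|\Sigma\|_2$, gives
$$\operatorname{Var}\mathcal Z(\mathbf c)=\sum_{k\ge1}\mu^\top\Sigma^{\circ k}\mu/k!\lesssim d\bar m .$$
The average $\bar V$ of the rows of $V$ satisfies $\mathbb E\|\bar V\|_2^2\lesssim p\bar m/d=o(1)$. By the Bernstein and Markov inequalities, with probability $1-o(1)$,
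$$\|VV^\top/p-\Sigma\|_{\max}\lesssim\delta,\qquad\|\bar V\|_2\le1,\qquad\mathbb E_{\mathbf c}(\mathcal Z(\mathbf c)/\bar{\mathcal Z}-1)^2\le1/p,$$
where $\mathbf c$ is uniform on the sphere. Fix such a $V$. Jensen's inequality gives $\mathcal Z(\mathbf c)\ge d/e$ for every unit vector $\mathbf c$.

For $\|v\|_2^2\lesssim p$,
$$\mathbb Ee^{\langle v,\mathbf c\rangle}=\sum_{k\ge0}\frac{(\|v\|_2^2/2)^k}{k!\,p(p+2)\cdots(p+2k-2)}=e^{\|v\|_2^2/(2p)}+O(1/p).$$
Under stationarity, $\mathbb E\|\mathbf c_{t+1}-\mathbf c_t\|_2^2\lesssim1-\alpha=\delta^2/p$. By Cauchy–Schwarz, we may replace each partition function by $\bar{\mathcal Z}$, and then $\mathbf c_{t+1}$ by $\mathbf c_t$, with relative error $O(\delta)$. The stationary probabilities therefore satisfy
$$\bar{\mathcal Z}^2P(w,w')=e^{\|V_w+V_{w'}\|_2^2/(2p)}+O(\delta),\qquad\bar{\mathcal Z}P(w)=e^{\|V_w\|_2^2/(2p)}+O(\delta).$$
So the stationary PMI equals $\Sigma_{ww'}+O(\delta)$.

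At time $T/2$, the Gaussian law of $\mathbf z_t$ is within $o(1)$ of stationarity in total variation. In the stationary chain, the maximal correlation at lag $k$ is $\alpha^{k/2}$. Hence $\operatorname{Var}\widehat P(w,w')\lesssim p^2P(w,w')/T$. Since $P(w,w')\asymp d^{-2}$, Chebyshev's inequality shows that all relative errors are at most $\delta$, except with probability $O(d^4p^3/T)=o(1)$. $\square$

### B.2 Resolvent Bounds

**Lemma B.2.** *For $i=1,2$, let $R_i=(O_i+D_i)^{-1}$, where $O_i\in\mathcal C$ and $D_i\succeq(m/c_0)I$ is diagonal. For every matrix $N$,*
$$\|R_i\|_q\lesssim\kappa_q,\qquad\|R_1NR_2\|_q\lesssim\kappa_q\max(\|N\|_1,\|N\|_\infty).$$

*Proof.* By transposition, assume $q\le2$. Recall that $\|N\|_t\le\max(\|N\|_1,\|N\|_\infty)$ for all $t$. Let $\mu(t)=m/c_0+\rho^{-1}-\Phi(\vartheta(t))$. For $f=R_iy$, Proposition 4.1 gives
$$\mu(t)\|f\|_t^t\le\langle y,f^{\langle t-1\rangle}\rangle. \tag{5}$$
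By Hölder's inequality, $\|R_i\|_t\le1/\mu(t)$ whenever $\mu(t)>0$. This extends to $t=1$ by continuity, and it settles the case $\vartheta(q)<\theta_m$.

In the remaining cases, $m<m_*$ and $q\le q_*:=2/(1+\theta_m)$. Choose $t\in(q_*,2)$ with $\vartheta(t)=\theta_m(1-1/\log d)$. Convexity of $\Phi$ gives $\mu(t)=\mu(t')\gtrsim1/\log d$. Hence
$$\|R_i\|_q\le K^{1/q-1/t}\|R_i\|_t\lesssim d^{(\vartheta(q)-\theta_m)/2}\log d .$$
This proves the first claim, and also the second when $q=q_*$.

For $q<q_*$ we must save one logarithm. The fixed exponents
$$a_1=\min\{2,(q_*-1)q'\},\qquad a_2=\max\{2,(q_*'-1)q\}$$
lie strictly between $q_*$ and $q_*'$. So $\|R_i\|_{a_1}+\|R_i\|_{a_2}\lesssim1$. Since $(t-1)q'\ge a_1\ge q$, inequality (5) gives
$$\frac{\|f\|_t^t}{\log d}\lesssim\|y\|_q\|f\|_{(t-1)q'}^{t-1}\le\|y\|_q\|f\|_{a_1}^{t-1}\lesssim\|y\|_q^t .$$
Thus $\|R_i\|_{q\to t}\lesssim(\log d)^{1/t}$.

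The normalized norms $|f|_a=K^{-1/a}\|f\|_a$ increase with $a$. Since $(t'-1)q\le a_2\le q'$, inequality (5) at $t'$ gives
$$\frac{|f|_{t'}^{t'}}{\log d}\lesssim|y|_{q'}|f|_{(t'-1)q}^{t'-1}\le|y|_{q'}|f|_{a_2}^{t'-1}\lesssim|y|_{q'}^{t'} .$$
By symmetry and duality,
$$\|R_i\|_{t\to q}=\|R_i\|_{q'\to t'}\lesssim K^{1/q-1/t}(\log d)^{1/t'}.$$
The second claim follows from $\|R_1NR_2\|_q\le\|R_1\|_{t\to q}\|N\|_t\|R_2\|_{q\to t}$. $\square$

### B.3 Proof of Theorem 4.2

We work on the event of Lemma B.1.

**Cluster recovery.** If $i$ and $j$ share a cluster, then $\Sigma_{ih}=\Sigma_{jh}$ for all $h\ne i,j$. Suppose instead that $i\in G_k$ and $j\in G_l$ with $k\ne l$. Choose $i'\in G_k\setminus\{i\}$ and $j'\in G_l\setminus\{j\}$. Then
$$(\Sigma_{ii'}-\Sigma_{ji'})+(\Sigma_{jj'}-\Sigma_{ij'})=Q_{kk}+Q_{ll}-2Q_{kl}\ge2/\rho. \tag{6}$$
Hence $\widehat G=G$ for large $d$. It follows that $\|\widehat Q-Q\|_{\max}\le C_0\delta$ and $\|\widehat\Gamma-\Gamma\|_{\max}\le2C_0\delta$.

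**The cluster-level matrix.** The column $O_k$ is feasible in Step III, so $\|\widetilde O_k\|_1\le\|O_k\|_1\le M$. For $h=\widetilde O_k-O_k$, this gives $\|Qh\|_\infty\le2MC_0\delta$, and therefore $\|h\|_\infty\le2M^2C_0\delta$. It also shows that at least half of $\|h\|_1$ lies on the support of $O_k$. Thus $\|h\|_1\le2s\|h\|_\infty$ and
$$\|\widehat O-O\|_1\le2\|\widetilde O-O\|_1\lesssim s\delta .$$
Since $\widehat O-O$ is symmetric, the same bound holds in every operator norm.

**The code-level matrix.** Decompose both $\Omega$ and $\widehat\Omega$ by (1). The nonzero entries of $\widehat\Gamma$, $\widehat D$ and $\widehat H$ have relative error $O(\delta)$. The matrix $HDH^\top$ is block diagonal, with entries of order $1/|G_k|$ in block $k$. So the first term of (1) has error $O(\delta)$ in every operator norm.

Write $\widehat D-D=\Lambda D$, where $\Lambda$ is diagonal with entries $O(\delta)$. Since $DR=I-OR$,
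$$\widehat R-R=-\widehat R(\widehat O-O-\Lambda O)R-\widehat R\Lambda .$$
For $F=O-ORO$, Lemma B.2 now gives $\|F\|_q\lesssim\kappa_q$ and $\|\widehat F-F\|_q\lesssim\kappa_qs\delta$.

The columns of $H$ have disjoint supports and entries of order $1/|G_k|$. Hence $\|H\|_q\lesssim m^{-1/q'}$ and $\|H^\top\|_q\lesssim m^{-1/q}$. The same bounds hold for $\widehat H$, and they hold for $\widehat H-H$ with an extra factor $\delta$. So the second term of (1) has error $O(\kappa_qs\delta/m)$. $\square$

## C Proof of the Lower Bound

We follow the two-directional strategy of Cai and Zhou (2012), combined with a truncated second moment calculation. Here each hidden bit controls a whole layered subgraph. This lets the effects of undetectable edges add up over order $\log d$ levels. By transposition, it suffices to treat $q\in[1,2]$.

### C.1 Layered Graphs

Fix $u>0$ and $\tilde r>0$, and let $b=e^{2u}$. The layered graph of depth $L$ has $n_l=\lceil b^l\rceil$ vertices on level $l$, for $0\le l\le L$. Identify these vertices with the $n_l$ equal subintervals of $[0,1]$. Join an interval $I$ on level $l$ to an interval $I'$ on level $l+1$ with weight $\frac{\tilde r}2b^{l+1/2}|I\cap I'|$. Every degree is at most $b+5$.

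Let $W_L$ be the weight matrix, let $\mathbf 1_l$ be the indicator of level $l$, and put $\sigma_l=b^l/n_l$. If $f$ takes the constant value $f_l$ on each level $l$, then $W_Lf$ is also constant on levels, with
$$(W_Lf)_l=\tfrac{\tilde r}2\sigma_l(e^uf_{l+1}+e^{-u}f_{l-1}),\qquad f_{-1}=f_{L+1}=0. \tag{7}$$
In particular, $W_L\mathbf 1\le\tilde r\cosh(u)\mathbf 1$, and $W_Lh\le\tilde rh$ for $h_l=e^{-ul}$.

Put $r=r(u)$ and $x=\rho^{-1}+r$. Let $W$ be symmetric and entrywise nonnegative, and let $h$ be a positive vector. The Schur test and the definition of $r(u)$ show that
$$Wh\le rh\ \text{ and }\ W\mathbf 1\le r\cosh(u)\mathbf 1\quad\Longrightarrow\quad xI-W\in\mathcal C. \tag{8}$$

*Sharpness in Proposition 4.1.* Take $\tilde r=r$, $O=xI-W_L$ and $f_l=b^{-l/q}$. Level $l$ contributes $1/\sigma_l$ to $\|f\|_q^q$, and $\sigma_l\to1$. By (7), as $L\to\infty$,
$$\langle Of,f^{\langle q-1\rangle}\rangle/\|f\|_q^q\to\rho^{-1}-r(u)\big(\cosh(\vartheta(q)u)-1\big).$$
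Optimizing over $u$ gives the constant in (2). $\square$

**Lemma C.1.** *Let $z=\tilde r\cosh v$, where $\tilde r$ and $v$ range over compact subsets of $(0,\infty)$. For $0\le l\le l'\le L$, the vector $(zI-W_L)^{-1}\mathbf 1_l$ is at least $c\,e^{-(u+v)(l'-l)}$ on level $l'$. The constant $c>0$ does not depend on $l$, $l'$ or $L$.*

*Proof.* Write the value on level $j$ as $e^{-uj}y_j$. By (7), $\mathcal Ty=2e^{ul}(\tilde r\sigma_l)^{-1}e_l$. Here $\mathcal T$ is tridiagonal, with diagonal entries $2\cosh(v)/\sigma_j$ and off-diagonal entries $-1$.

If every $\sigma_j$ were $1$, a principal minor on $N$ consecutive indices would equal $\sinh((N+1)v)/\sinh v\asymp e^{Nv}$. The actual matrix differs by a nonnegative diagonal matrix of trace at most a constant $C$, because $0\le\sigma_j^{-1}-1\le b^{-j}$. This multiplies each minor by a factor between $1$ and $\exp\{C/(2\cosh v-2)\}$. Cramer's rule then gives
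$$(\mathcal T^{-1})_{l'l}\asymp e^{lv}e^{(L-l')v}e^{-(L+1)v}\asymp e^{-(l'-l)v}.\qquad\square$$

### C.2 The Prior

If $m<m_*$, let $u$ attain the supremum that defines $\Phi(\theta_m)$. A maximizer exists because $\theta_m<1$. If $m>m_*$, let $u=1$. Take $s_0\ge2b+12$ for each of the finitely many resulting values of $b$. Set
$$\tilde r=r\Big(1-\frac1{\log d}\Big),\qquad z=x+\frac m{c_0},\qquad k=\lfloor s/2\rfloor,\qquad\varepsilon=\frac{\gamma\delta}{2\rho}.$$
When $m<m_*$, we have $z=r\cosh(\theta_mu)$. In that case $z=\tilde r\cosh v$ with
$$v=\theta_mu+O(1/\log d). \tag{9}$$

Let $\Gamma=c_0I$ and $K=\lfloor d/m\rfloor\gtrsim pd^\gamma$. All clusters have size $m$, except for one isolated cluster that absorbs the remainder.

The cluster graph contains one layered graph of depth $L$, called the *trunk*. It also contains $n$ copies of the layered graph of depth $J$, called the *probes*. All other clusters are isolated. Choose
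$$b^J\asymp d^{\gamma/2},\qquad b^L\asymp K,\qquad L_0=L-J,\qquad n=\lfloor b^{L_0}/4\rfloor,$$
with $b^L/K$ small enough that the graph fits. Then $J\asymp L_0\asymp\log d$. Each probe has $\nu\asymp d^{\gamma/2}$ vertices, and $n\asymp K/\nu$. Assumption 4.3 gives
$$k\varepsilon\log d=o(1),\qquad p(\varepsilon^2k\nu)^2=o(1),\qquad k^2\nu^{3/2}/n\lesssim d^{-\gamma}. \tag{10}$$

For each position $a$ on level $l$ of a probe, reserve a set $U_a$ of $2n$ trunk vertices on level $L_0+l$. These sets can be chosen disjoint, since $2n\lceil b^l\rceil\le b^{L_0+l}$. Let $U$ be their union.

A *slot* is a pair $e=(a,t)$ with $t\in[k]$, and we write $a(e)=a$. For each slot, draw an independent uniform injection $\iota_e:[n]\to U_{a(e)}$. Also draw independent fair bits $\omega_1,\dots,\omega_n$. If $\omega_j=1$, then for every slot $e$, add weight $\varepsilon$ between $\iota_e(j)$ and position $a(e)$ of probe $j$. Let $W$ be the resulting weight matrix, and set $O=xI-W$.

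Each vertex receives at most $k$ added edges. So each row of $O$ has at most $b+6+k\le s$ nonzero entries. Let $h$ equal $e^{-ul}$ on trunk level $l$, $e^{-u(L_0+l)}$ on probe level $l$, and $1$ elsewhere. Added edges join vertices with the same value of $h$, and $k\varepsilon\le r-\tilde r$ by (10). Hence (8) applies, and the prior is supported on $\mathcal P$.

### C.3 The Bits Cannot Be Detected

**Lemma C.2.** *Fix $j$, and condition on $\omega_{j'}$ and $(\iota_e(j'))_e$ for all $j'\ne j$. The laws of $Z$ given $\omega_j=0$ and given $\omega_j=1$ are at total variation distance $o(1)$, uniformly in the conditioning.*

*Proof.* The endpoints $i_e=\iota_e(j)$ are conditionally independent. Each is uniform on $n+1$ points of $U_{a(e)}$.

When $\omega_j=0$, the covariance of a column of $Z$ is $Q_0\oplus Q_1$, where $Q_1$ is the block of probe $j$. The entries of both blocks are nonnegative by the Neumann series, and they are at most $\rho$. Also $Oh\ge h/\rho$, so $Q_0h\le\rho h$. Since $h$ varies by a factor of at most $e^{uJ}\le\sqrt\nu$ on $U$,
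$$\sum_{i'\in U}Q_0(i,i')\le\rho\sqrt\nu\qquad(i\in U). \tag{11}$$

For $i\in U$, let $Y(i)=\sum_eQ_0(i_e,i)$. By (10) and (11), $\mathbb EY(i)\le k\rho\sqrt\nu/n\lesssim d^{-\gamma}$. Put $C_1=2\rho/\gamma$. The Chernoff bound gives $\mathbb P(Y(i)>C_1)\le(Cd^{-\gamma})^{2/\gamma}\lesssim d^{-2}$. So the event $\mathcal G=\{\max_{i\in U}Y(i)\le C_1\}$ has probability $1-o(1)$.

Let $B$ be the matrix whose $(a,i)$ entry counts the slots with $a(e)=a$ and $i_e=i$. Put $X=\varepsilon Q_1^{1/2}BQ_0^{1/2}$. Primes denote an independent copy. Then
$$\langle X,X'\rangle_F=\varepsilon^2\sum_{e,e'}Q_1(a(e),a(e'))\,Q_0(i_e,i'_{e'})\le\rho\varepsilon^2\sum_{e'}Y(i'_{e'}).$$
The same calculation gives $\|X\|_F^2\le\rho C_1\varepsilon^2k\nu$ on $\mathcal G$.

Let $\Lambda_B$ be the likelihood ratio of $Z$ with these endpoints against $\omega_j=0$, and let $\mathbb E_0$ denote expectation under $\omega_j=0$. On $\mathcal G\cap\mathcal G'$, Gaussian integration and Schur complements give
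$$\mathbb E_0\Lambda_B\Lambda_{B'}=\left[\frac{\det(I-XX^\top)\det(I-X'X'^\top)}{\det(I-(X+X')(X+X')^\top)}\right]^{p/2}\le\exp\Big(p\langle X,X'\rangle_F+\frac p2\|X+X'\|_F^4\Big).$$
The inequality uses $y\le-\log(1-y)\le y+y^2$ on $[0,1/2]$. By (10), the last term in the exponent is $o(1)$.

Put $\tau=\rho p\varepsilon^2$, so that $e^{\tau C_1}=d^{\gamma/2}$. For $0\le y\le C_1$, convexity gives $e^{\tau y}\le1+d^{\gamma/2}y/C_1$. For fixed endpoints $(i_e)$ in $\mathcal G$, independence of the $i'_{e'}$ and (11) yield
$$\mathbb E'\exp\Big(\tau\sum_{e'}Y(i'_{e'})\Big)\le\exp\Big(\frac{d^{\gamma/2}k}{C_1n}\sum_{i\in U}Y(i)\Big)\le\exp\Big(\frac{Cd^{\gamma/2}k^2\nu^{3/2}}n\Big)=1+o(1).$$
So $\bar\Lambda=\mathbb E_B[\mathbf 1_{\mathcal G}\Lambda_B]$ has mean $1-o(1)$ and second moment at most $1+o(1)$. Therefore $\mathbb E_0|\bar\Lambda-1|=o(1)$. The discarded part of the mixture has mass $o(1)$, which completes the proof. $\square$

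### C.4 Proof of Theorem 4.3

Under the prior, the conditional law of $(V,w_1,\dots,w_T)$ given $Z$ does not depend on $O$. By Lemma C.2, any guess of $\omega$ makes at least $(1/2-o(1))n$ mistakes in expectation. It therefore makes at least $n/4$ mistakes with probability at least $1/3-o(1)$.

**From bits to the loss.** On the trunk and the probes, $R=(zI-W)^{-1}=\sum_iW^i/z^{i+1}$, which is entrywise increasing in $W$. Let $y\ge0$ be supported on the trunk and constant on levels. Let $f_l$ be the value of $(zI-W_L)^{-1}y$ on level $l$. Then $Ry\ge f_l$ on trunk level $l$.

If $\omega_j=0$, then $Ry$ vanishes on probe $j$. If $\omega_j=1$, the equations $(zI-W)Ry=0$ on that probe show that $Ry$ dominates there the vector
$$g=k\varepsilon\sum_{l=0}^Jf_{L_0+l}\,(zI-W_J)^{-1}\mathbf 1_l .$$
By (1), $\Omega Ay=-(m/c_0^2)ARy$ on the codes of probe $j$. So the $\ell_q$ norm of $\Omega Ay$ on these codes is $0$ if $\omega_j=0$, and at least $\Delta=m^{1+1/q}\|g\|_q/c_0^2$ if $\omega_j=1$.

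Guess $\omega_j=1$ when the corresponding norm of $\widetilde\Omega Ay$ exceeds $\Delta/2$. Each mistake contributes at least $(\Delta/2)^q$ to $\|(\widetilde\Omega-\Omega)Ay\|_q^q$. Since $\|Ay\|_q=m^{1/q}\|y\|_q$, with probability at least $1/4$,
$$\|\widetilde\Omega-\Omega\|_q\gtrsim m\,n^{1/q}\|g\|_q/\|y\|_q. \tag{12}$$

**Three test vectors.**

1. *All cases.* Take $y=\mathbf 1_L$. Then $g\ge k\varepsilon/z^2$ on level $J$. Since $z\asymp m$ and $nn_J\asymp n_L$, the right side of (12) is at least of order $s\delta/m$.

2. *The case $\vartheta(q)>\theta_m$.* Here $m$ is bounded and $K\asymp d$. Take $y=\mathbf 1_0$. Applying Lemma C.1 to the trunk and then to the probe gives $g\gtrsim k\varepsilon Je^{-(u+v)L}$ on level $J$. By (9), the right side of (12) is at least of order
$$k\varepsilon J\,b^{L/q-(1+\theta_m)L/2}\asymp s\delta\,d^{(\vartheta(q)-\theta_m)/2}\log d .$$

3. *The case $\vartheta(q)=\theta_m$.* Again $m$ is bounded. By (9), $b^le^{-q(u+v)l}\asymp1$ for all $l\le L$. Take $y=\sum_{l\le L_0}e^{-(u+v)l}\mathbf 1_l$, so that $\|y\|_q^q\asymp L_0$. Lemma C.1 gives $g\gtrsim k\varepsilon L_0(l+1)e^{-(u+v)(L_0+l)}$ on probe level $l$. The right side of (12) is therefore at least of order
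$$k\varepsilon L_0^{1-1/q}J^{1+1/q}\asymp s\delta\log^2d .$$

In every case we have obtained a lower bound of order $\kappa_qs\delta/m$.

**The remaining term.** Keep the same partition, and take $O=xI$ and $\Gamma=c_0I$. Form $K$ alternatives, one for each cluster, by lowering one variance $\Gamma_{ii}$ in that cluster by $c\delta$. By the Sherman–Morrison formula, this raises $\Omega_{ii}$ by at least $c\delta\,\Omega_{ii}^2\ge c\delta/(\rho+c_0)^2$. It leaves the other clusters unchanged. So the alternatives are separated by order $c\delta$ in every operator norm.

Under each alternative, the law of $(Z,E)$ has Kullback–Leibler divergence $O(c^2\log d)$ from the base model. Since $\log K\gtrsim\log d$, Fano's inequality with small $c$ gives error of order $\delta$ with probability at least $1/2$.

Whenever $\kappa_q>1$, $m$ is bounded. Hence $\max(\delta,\kappa_qs\delta/m)\asymp\psi_q$, which proves the theorem. $\square$

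## D Proof of Proposition 5.1

**Construction.** Take the complete $8$-ary tree of depth $L\ge2$, and attach one extra child to each leaf. This tree has $K\asymp8^L$ vertices. Let $d=2K$.

Give every edge the correlation $\zeta=1/4$, except for the eight edges at the root, which get $1/4-\eta$. The two models have $\eta=0$ and $\eta=c'/\sqrt p$, for a small absolute constant $c'$. Let $\Psi$ be the covariance matrix of the unit-variance Gaussian Markov chain on the tree. Its entries are products of correlations along paths.

We have $\Psi^{-1}=(I-\Pi)^\top N(I-\Pi)$. Here $\Pi$ holds the edge correlations in its (child, parent) entries, and $N$ is diagonal with entries in $[1,16/15]$. Since $\|\Pi\|_1\le2$ and $\|\Pi\|_\infty\le1/4$, we have $\|\Pi\|_2\le2^{-1/2}$. Therefore
$$\Psi^{-1}\succeq(1-2^{-1/2})^2I\succ I/12,\qquad\|\Psi^{-1}\|_1\le\tfrac54\cdot\tfrac{16}{15}\cdot3=4 .$$
Set $O=36\Psi^{-1}-2I$. Then $O\succ I$, $\|O\|_1\le144$, and each row has at most $10$ nonzero entries. With $\Gamma=I$ and clusters of size $2$, equation (1) gives
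$$\Omega=I-A\Psi A^\top/36,$$
whose diagonal entries all equal $35/36$.

**Separation.** The bound for $\Sigma$ is (6). For $Q$, fix $k\ne l$ and write $Q(e_k-e_l)=a_1e_k+a_2e_l+y$ with $y_k=y_l=0$. We must bound $\Delta=\|y\|_\infty$ from below. Multiplying by $O$ gives
$$\|a_1Oe_k+a_2Oe_l-(e_k-e_l)\|_\infty\le144\Delta .$$
No two leaves of the tree share a parent. So, after possibly exchanging $k$ and $l$, some vertex $h\ne k,l$ is adjacent to $k$ but not to $l$.

The entries of $O$ on edges have modulus in $[9,10]$, and its diagonal entries are at least $34$. Coordinate $h$ gives $|a_1|\le16\Delta$. Coordinate $l$ then gives $|a_2|\le1/34+O(\Delta)$. Finally, coordinate $k$ gives $1\le10/34+O(\Delta)$. Hence $\Delta$ exceeds an absolute positive constant.

**Lower bound.** Consider the column of $\Omega$ for a code in the root cluster. On the codes at depth $L$, its two versions differ in $\ell_1$ norm by
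$$\tfrac2{36}\,8^L\,4^{-(L-1)}\,c'/\sqrt p\asymp c'd^{1/3}/\sqrt p .$$
The two matrices $O$ differ only on a $9\times9$ block, by entries of size $O(c'/\sqrt p)$. So the two laws of $Z$ have Kullback–Leibler divergence $O(c'^2)$. For small $c'$, their total variation distance is at most $1/2$. The data are generated from $Z$ by the same mechanism in both models, so Le Cam's two-point inequality completes the proof. $\square$
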